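# A Short Proof of the Min-Max Theorem for 2-Matchings Excluding Prescribed Hamilton-Laceable Sets in Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal U$ be a family of nonempty vertex sets in a graph. A 2-matching is $\mathcal U$-free if every $U\in\mathcal U$ spans fewer than $|U|$ of its edges. Takazawa found a min-max formula for the largest size of a $\mathcal U$-free 2-matching when the graph is bipartite and every member of $\mathcal U$ induces a Hamilton-laceable subgraph. His proof analyzes an augmenting path algorithm with nested shrinkings.

We derive the formula from Kőnig's theorem by a short induction on $|\mathcal U|$, in which an inclusionwise maximal member of $\mathcal U$ is either discarded or shrunk. The proof uses no alternating paths and no nested shrinkings. As an independent supplement, we verify Takazawa's algorithm by a counting argument. The algorithm is polynomial provided that testing $\mathcal U$-freeness and finding Hamilton paths with given ends in the prescribed sets take polynomial time.

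## 1 Introduction

A *2-matching* in a graph $G=(V,E)$ is a multiset $F$ of edges in which every vertex has degree at most two. Its components are paths and cycles, where an edge taken twice is a cycle of length two. A Hamilton cycle is a connected 2-matching of size $|V|$, so forbidding some of the other cycles gives a relaxation of the Hamilton cycle problem. We study the following relaxation, in which $F[U]$ consists of the edges of $F$ with both ends in $U$.

**Definition 1** ($\mathcal U$-free 2-matchings [12])**.** Let $\mathcal U$ be a family of nonempty subsets of $V$. A 2-matching $F$ *violates* a set $U$ if $|F[U]|\ge |U|$. It is *$\mathcal U$-free* if it violates no member of $\mathcal U$.

As in [12], the repeated use of an edge $uv$ is forbidden by placing $\{u,v\}$ in $\mathcal U$. Thus the definition covers simple 2-matchings as well as 2-matchings with multiplicities.

### 1.1 Previous Work

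The best-known tractable case is that of simple 2-matchings without cycles of length four in bipartite graphs. Min-max theorems for this case are due to Király [5] and Frank [3], and combinatorial algorithms to Hartvigsen [4] and Pap [8]. Paluch and Wasylkiewicz [7] later gave simpler algorithms, which avoid shrinking, for this case and for $K_{t,t}$-free $t$-matchings in bipartite graphs.

Takazawa [12] extended Király's theorem to arbitrary families of sets inducing Hamilton-laceable subgraphs of a bipartite graph. These sets may have any size and may overlap in any way. His algorithm follows an augmenting path until a set is violated, shrinks that set, and searches again. The dual solution is read off from a modified reachability set in the final graph. His later work on excluded $t$-factors [13] uses the same method. We know of no other earlier proof for Hamilton-laceable families.

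### 1.2 Our Contribution

We give a short proof of Takazawa's min-max theorem (Theorem 3 below) under his hypotheses: $G$ is bipartite and each member of $\mathcal U$ induces a Hamilton-laceable graph. The only result quoted in the proof is Kőnig's matching theorem.

The idea is to drop the constraint of an inclusionwise *maximal* set $W\in\mathcal U$. If the optimum does not change, induction applies at once. If it increases, the better solution has a 2-factor on $W$, and deleting this 2-factor leaves an optimal solution for the graph with $W$ shrunk. This replaces the search for alternating paths. Since $W$ is maximal, all constraints meeting $W$ can be discarded when it is shrunk. Hence no shrunk vertex ever lies in a prescribed set, and nesting does not arise.

Several ingredients are borrowed.

- The shrinking operation is that of Pap [8] and Takazawa [12], and Lemma 4 is the easy inequality of [12].
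- The use of an exposed shrunk vertex to lift a dual solution goes back to Edmonds [2]; see also Pap [8] and Sebő [10].
- Bérczi and Végh [1] use induction on a list of forbidden subgraphs for $b$-matchings in degree-bounded graphs.
- The alternative of ignoring a constraint or contracting its set is familiar from proofs of the matching polytope theorem, such as [9].

Our contribution is the induction on a maximal set, which makes these ingredients suffice.

The induction does not itself give an efficient algorithm. We therefore also include a short verification of the algorithm of [12], assuming subroutines for testing $\mathcal U$-freeness and for finding Hamilton paths in the prescribed sets. The decomposition theorems of [12] are not treated here.

### 1.3 Organization of the Paper

Section 2 defines Hamilton-laceable graphs and shrinking. The min-max theorem is stated in § 3, together with its easy direction, and its proof is completed in § 4. Section 5 concerns the algorithm and is not needed for that proof.

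## 2 Hamilton-Laceable Graphs

Throughout, $G=(V,E)$ is a finite bipartite graph with color classes $V^+$ and $V^-$, and parallel edges are allowed. For $X\subseteq V$, write $X^\pm=X\cap V^\pm$ and $\bar X=V\setminus X$. The subgraph induced by $X$ is $G[X]$, and $G-X=G[\bar X]$.

**Definition 2** (Hamilton-laceable graphs [11])**.** A bipartite graph is *Hamilton-laceable* in either of the following cases:

(i) its color classes have equal size, and any two vertices from different classes are the ends of a Hamilton path;

(ii) the sizes of its color classes differ by one, and any two distinct vertices of the larger class are the ends of a Hamilton path.

We call a nonempty set $U\subseteq V$ *laceable* if $G[U]$ satisfies (i). A set of type (ii) is never violated, because $|F[U]|\le 2\min\{|U^+|,|U^-|\}<|U|$ for every 2-matching $F$.

Shrinking creates vertices of capacity one, so we work with capacities $b\in\{1,2\}^V$ and write $b(X)=\sum_{v\in X}b_v$. A *$b$-matching* is a multiset $F$ of edges with $\deg_F(v)\le b_v$ for all $v$. It *saturates* $v$ if equality holds. Definition 1 applies to $b$-matchings, as they are 2-matchings. Summing the degrees over $U$ shows the following:

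$$
\text{if $F$ violates $U$, then $F[U]$ is a 2-factor of $G[U]$ and no edge of $F$ leaves $U$.} \tag{1}
$$

Here a *2-factor* is a 2-matching in which every vertex has degree two.

**Shrinking.** Let $W$ be a laceable set with $b_v=2$ for all $v\in W$. The bipartite graph $G/W$ is obtained by deleting the edges of $G[W]$, identifying $W^+$ into a new vertex $u_W$, and identifying $W^-$ into a new vertex $v_W$. The two new vertices have capacity one, and the other capacities are unchanged. We regard the edges of $G/W$ also as edges of $G$.

**Expansion.** Let $b'$ denote these capacities, and let $F'$ be a $b'$-matching in $G/W$. In $G$, at most one edge of $F'$ meets $W^+$. Let $u\in W^+$ be its end, or any vertex of $W^+$ if there is no such edge. Define $v\in W^-$ in the same way. Adding a Hamilton $u$–$v$ path of $G[W]$ to $F'$ gives a $b$-matching in $G$ of size $|F'|+|W|-1$. We call it an *expansion* of $F'$.

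## 3 A Min-Max Theorem

For $Y\subseteq V$, let $c(Y)$ be the number of components of $G[Y]$ that are single vertices or have their vertex set in $\mathcal U$.

**Theorem 3** (Takazawa [12, Theorem 4])**.** *Let $G=(V,E)$ be a bipartite graph, and let $\mathcal U$ be a family of nonempty vertex sets, each inducing a Hamilton-laceable subgraph. Then*

$$
\max\{|F| : F \text{ is a $\mathcal U$-free 2-matching}\}=\min\{|V|+|X|-c(\bar X) : X\subseteq V\}. \tag{2}
$$

The definition of $c$ in [12] mentions only members of $\mathcal U$. It must be read with all singletons included in $\mathcal U$, since otherwise (2) fails for a one-vertex graph. Singletons are trivially Hamilton-laceable and impose no constraint, and our definition makes this convention explicit. Király's theorem [5] is the case in which $G$ is simple and $\mathcal U$ consists of the vertex sets of all edges and all cycles of length four.

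For general capacities, define the *value* of $X\subseteq V$ by

$$
\tau(X)=b(X)+|\bar X|-c(\bar X).
$$

When $b\equiv 2$, this is the quantity minimized in (2).

**Lemma 4.** *Every $\mathcal U$-free $b$-matching $F$ and every $X\subseteq V$ satisfy $|F|\le\tau(X)$. If equality holds, then $F$ saturates every vertex of $X$.*

*Proof.* At most $\sum_{x\in X}\deg_F(x)\le b(X)$ edges of $F$ meet $X$. A component $Q$ of $G-X$ contains at most $|V(Q)|$ edges of $F$, and at most $|V(Q)|-1$ if it is counted by $c(\bar X)$. Adding these bounds proves both assertions. □

Call $X$ a *cover* if every component of $G-X$ is a single vertex or has its vertex set in $\mathcal U$. The value of a cover is

$$
\tau(X)=b(X)+\sum_{Q}\bigl(|V(Q)|-1\bigr), \tag{3}
$$

where $Q$ ranges over the components of $G-X$. In particular, a cover for a subfamily of $\mathcal U$ is a cover for $\mathcal U$ with the same value.

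## 4 An Inductive Proof

**Theorem 5.** *Let $G=(V,E)$ be bipartite, let $b\in\{1,2\}^V$, and let $\mathcal U$ be a family of laceable sets all of whose vertices have capacity two. Let $\nu$ be the maximum size of a $\mathcal U$-free $b$-matching. Then there is a cover of value $\nu$.*

*Proof.* We use induction on $|\mathcal U|$, for all $G$ and $b$ simultaneously.

Suppose that $\mathcal U=\emptyset$. Replace each vertex $v$ by $b_v$ copies, joining all copies of adjacent vertices. By Kőnig's theorem [6], this bipartite graph has a matching and a vertex cover $C$ of equal size. The matching gives a $b$-matching in $G$, so $|C|\le\nu$. The vertices all of whose copies lie in $C$ form a vertex cover $X$ of $G$, and $\tau(X)=b(X)\le|C|\le\nu$. Equality follows from Lemma 4.

Now let $W$ be an inclusionwise maximal member of $\mathcal U$. If removing $W$ from $\mathcal U$ does not increase the optimum, then induction gives a cover of value $\nu$. We may therefore assume that there is a $(\mathcal U\setminus\{W\})$-free $b$-matching $F_0$ with $|F_0|\ge\nu+1$. Necessarily $F_0$ violates $W$.

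Let $G'=G/W$, with capacities $b'$, and let $\mathcal U'=\{U\in\mathcal U: U\cap W=\emptyset\}$. This instance satisfies the hypotheses, and $|\mathcal U'|<|\mathcal U|$. Hence it has a cover $X$ whose value equals its optimum $\nu'$. We claim that

$$
\nu'+|W|-1\le\nu. \tag{4}
$$

Indeed, let $F$ be an expansion of a maximum $\mathcal U'$-free $b'$-matching, and suppose that $F$ violates some $U\in\mathcal U$. Then $U\notin\mathcal U'$, so $U$ meets $W$. By (1), no edge of $F$ leaves $U$. Since $F[W]$ is a path through all of $W$, we obtain $W\subseteq U$, and maximality gives $U=W$. But $|F[W]|=|W|-1$, a contradiction. Thus $F$ is $\mathcal U$-free, which proves (4).

By (1), $F_0$ has exactly $|W|$ edges inside $W$ and none leaving it. Its remaining edges form a $\mathcal U'$-free $b'$-matching $F_1$ in $G'$ that meets neither $u_W$ nor $v_W$. By (4),

$$
\nu'\ \ge\ |F_1|\ \ge\ \nu+1-|W|\ \ge\ \nu',
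$$

so equality holds throughout. Lemma 4, applied to $F_1$ and $X$ in $G'$, shows that $u_W,v_W\notin X$. These two vertices lie in no member of $\mathcal U'$, and $X$ is a cover, so both are isolated in $G'-X$.

Consequently, $G-X$ has the same components as $G'-X$, except that $u_W$ and $v_W$ are replaced by the single component $G[W]$. Thus $X$ is a cover in $G$. By (3), its value is $\nu'+|W|-1=\nu$. □

*Proof of Theorem 3.* Take $b\equiv2$. Lemma 4 gives $\max\le\min$. Since sets of type (ii) are never violated, removing them from $\mathcal U$ does not change the maximum. Theorem 5, applied to the remaining family, gives a cover whose value is this maximum. It is also a cover for $\mathcal U$ with the same value. □

## 5 A Combinatorial Algorithm

The algorithm below is Takazawa's [12], which builds on Pap's [8]. We restate it in our notation and prove optimality by counting edges, in place of the reachability analysis of [12]. Let $G$ and $\mathcal U$ be as in Theorem 3. Sets of type (ii) are never violated and play no role.

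### 5.1 Algorithm Description

We maintain a family $\mathcal P\subseteq\mathcal U$ of disjoint laceable sets and a $b$-matching $M$ in the graph $G/\mathcal P$ obtained by shrinking all of them. Here $b$ is one on the new vertices and two elsewhere. Expanding every member of $\mathcal P$ turns $M$ into a 2-matching of $G$ of size $|M|+\sum_{U\in\mathcal P}(|U|-1)$.

By (1), a set is violated exactly when it is a union of vertex sets of cycles of the 2-matching. In an expansion of $M$, these vertex sets do not depend on the chosen Hamilton paths. Hence either all expansions of $M$ are $\mathcal U$-free or none is. In the first case we call $M$ *free*. Deleting edges preserves freeness.

An *augmenting path* is a path with edges $e_1,f_1,\dots,e_l,f_l,e_{l+1}$, where each $f_i\in M$, from an unsaturated vertex on the $+$ side to an unsaturated vertex on the $-$ side. We use the standard fact that a $b$-matching in a bipartite graph is maximum if and only if it has no augmenting path.

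**Step 0.** Set $\mathcal P=\emptyset$ and $M=\emptyset$.

**Step 1.** If $M$ has no augmenting path in $G/\mathcal P$, return an expansion of $M$. Otherwise choose such a path, and put $M_0=M$, $M_i=M_{i-1}+e_i-f_i$ for $1\le i\le l$, and $M_{l+1}=M_l+e_{l+1}$.

**Step 2 (Augmentation).** If $M_{l+1}$ is free, replace $M$ by an expansion of $M_{l+1}$, set $\mathcal P=\emptyset$, and go to Step 1.

**Step 3 (Shrinking).** Otherwise take the least $i$ such that $M_i$ is not free, and a set $W\in\mathcal U$ violated by its expansions. Replace the members of $\mathcal P$ contained in $W$ by the single set $W$. Let $M$ consist of the edges of $M_{i-1}$ not in $G[W]$, and go to Step 1.

### 5.2 Proof for Optimality

**Lemma 6.** *Suppose that $M$ is free before Step 3. After this step, the members of $\mathcal P$ are disjoint, $M$ is a free $b$-matching with no edge at $u_W$, and the size of its expansions is unchanged.*

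*Proof.* By (1), each old member of $\mathcal P$ is contained in $W$ or disjoint from it. Since $M_i-e_i\subseteq M_{i-1}$ is free, $e_i$ lies in $G[W]$. If $i\le l$, then the $-$ end of $f_i$ is in $W$, because $f_i$ and $e_i$ share this end in the shrunk graph. Its $+$ end is outside $W$, because that end is unsaturated by $M_i$.

Thus an expansion of $M_{i-1}$ has $|W|-1$ edges inside $W$, and no edge leaving $W$ except $f_i$ when $i\le l$. The new $M$ is therefore a $b$-matching with no edge at $u_W$. Expanding it replaces those $|W|-1$ edges by a Hamilton path of $G[W]$. This path lies on no cycle, so freeness and size are preserved. □

**Lemma 7.** *The output $F$ is a maximum $\mathcal U$-free 2-matching.*

*Proof.* By Lemma 6, $F$ is $\mathcal U$-free. The final $M$ is a maximum $b$-matching in $G/\mathcal P$. By the base case of Theorem 5, this graph has a vertex cover $C$ with $b(C)=|M|$. Put $k_U=|C\cap\{u_U,v_U\}|$ for $U\in\mathcal P$. Then

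$$
|F|=2|C\cap V|+\sum_{U\in\mathcal P}(|U|-1+k_U).
$$

Let $H$ be any $\mathcal U$-free 2-matching. Let $h_U$ count its edges that lie in $G[U]$ or that meet $C\cap\{u_U,v_U\}$ in $G/\mathcal P$. Since $C$ is a vertex cover,

$$
|H|\le 2|C\cap V|+\sum_{U\in\mathcal P}h_U.
$$

If $k_U=0$, then $h_U\le|U|-1$ by freeness. If $k_U=1$, then all counted edges meet the same color class of $U$, so $h_U\le|U|$. Hence $|H|\le|F|$, provided that no $k_U$ equals two.

Suppose that some $k_U$ equals two, and let $W$ be the most recently shrunk such set. Take for $H$ an expansion of the $b$-matching held just after that shrinking. Lemma 6 gives $|H|=|F|$. Every $U$ with $k_U=2$ was already a member of $\mathcal P$ at that time, so $h_U\le|U|+1$. Moreover $h_W\le|W|$, since there was no edge at $u_W$. The two displayed formulas now give $|H|<|F|$, a contradiction. □

### 5.3 Complexity

Let $n=|V|$ and $m=|E|$. Let $\gamma$ bound the time needed to test whether a 2-matching is $\mathcal U$-free. Let $\beta$ bound the time needed to find a Hamilton path in a laceable member of $\mathcal U$ between given vertices of opposite colors. The bound $O(n^3\gamma+n^2m)$ stated in the preprint [12] does not charge for finding these paths. We count the cost of expansion explicitly, as is done in [13].

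There are at most $n$ augmentations. Each shrinking strictly coarsens the partition of $V$ into the members of $\mathcal P$ and singletons, because $e_i$ joins two different parts inside $W$. Hence Step 1 is executed $O(n^2)$ times.

Each iteration uses one graph search and $O(n)$ freeness tests. It also uses $O(n)$ Hamilton paths, since at most three paths change between the expansions of $M_{i-1}$ and $M_i$. To find $W$, go through the cycles of an expansion of $M_i$, deleting each one whose removal leaves a 2-matching that is still not $\mathcal U$-free. The vertices of the remaining cycles form a violated member of $\mathcal U$. This takes $O(n)$ further tests, and we obtain the following.

**Theorem 8.** *Under the hypotheses of Theorem 3, and given the two subroutines above, a maximum $\mathcal U$-free 2-matching can be found in $O(n^3(\beta+\gamma)+n^2m)$ time.*

## References

[1] K. Bérczi and L.A. Végh: Restricted $b$-matchings in degree-bounded graphs, in *Proceedings of the 14th IPCO*, LNCS 6080, Springer, 2010, 43–56.

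[2] J. Edmonds: Paths, trees, and flowers, *Canadian Journal of Mathematics*, 17 (1965), 449–467.

[3] A. Frank: Restricted $t$-matchings in bipartite graphs, *Discrete Applied Mathematics*, 131 (2003), 337–346.

[4] D. Hartvigsen: Finding maximum square-free 2-matchings in bipartite graphs, *Journal of Combinatorial Theory, Series B*, 96 (2006), 693–705.

[5] Z. Király: $C_4$-free 2-factors in bipartite graphs, Technical report TR-2001-13, Egerváry Research Group, 1999.

[6] D. Kőnig: Gráfok és mátrixok, *Matematikai és Fizikai Lapok*, 38 (1931), 116–119.

[7] K. Paluch and M. Wasylkiewicz: Restricted $t$-matchings via half-edges, in *Proceedings of the 29th European Symposium on Algorithms*, LIPIcs 204, 2021.

[8] G. Pap: Combinatorial algorithms for matchings, even factors and square-free 2-factors, *Mathematical Programming*, 110 (2007), 57–69.

[9] A. Schrijver: Short proofs on the matching polyhedron, *Journal of Combinatorial Theory, Series B*, 34 (1983), 104–108.

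[10] A. Sebő: Matchings: Source, goal and faithful companion, arXiv:2602.03966, 2026.

[11] G.J. Simmons: Almost all $n$-dimensional rectangular lattices are Hamilton laceable, *Congressus Numerantium*, 21 (1978), 649–661.

[12] K. Takazawa: Finding a maximum 2-matching excluding prescribed cycles in bipartite graphs, Preprint RIMS-1839, Kyoto University, 2015. A later version appears in *Proceedings of the 41st MFCS*, LIPIcs 58, 2016, 87:1–87:14. Our citations refer to the preprint.

[13] K. Takazawa: Excluded $t$-factors in bipartite graphs: Unified framework for nonbipartite matchings, restricted 2-matchings, and matroids, arXiv:1708.00582, 2017.
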